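# Bandit Pricing with Limited Supply via Half-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with stock for $k$ sales posts prices to $T$ buyers and sees only what they buy. Demand is unknown but *regular*: revenue is concave in the quantities sold. The known square-root regret bounds for this problem carry constants that depend on the demand curve and are unbounded over regular demands.

We obtain square-root regret uniformly. For one product the regret is $O(\sqrt k\log k)$ for every regular distribution and every $k\le T$, improving the $O((k\log T)^{2/3})$ bound of Babaioff, Dughmi, Kleinberg and Slivkins. For $n$ substitute products sharing any number of resources, a polynomial-time algorithm has regret $\widetilde O(\mathrm{poly}(n)\sqrt k)$. It needs no curvature, differentiability or invertibility, and the Lipschitz constant of demand enters only through logarithms. The first result builds on the half-concavity idea of Singla and Wang, that a revenue curve can be learned from its one well-behaved side. With complements, we show that regret $\Omega(T^{3/4-1/(4n)})$ is unavoidable, even for regular demand that comes from utility maximization.

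## 1 Introduction

A seller of seats or tickets pays twice for a price experiment: it earns less today, and it consumes stock that could have been sold later. The standard economic assumption in this setting is regularity [Mye81, GvR97]. It makes pricing a concave program when demand is known. We ask what it gives when demand must be learned.

**A Single Product.** Babaioff et al. [BDKS15] consider $k$ units and $T$ buyers with i.i.d. regular values. They prove regret $O((k\log T)^{2/3})$. They also prove $O(c_F\sqrt k\log T)$ when $k/T\le s_F$, where both $c_F$ and $s_F$ depend on the distribution $F$. This leaves open whether the rate $\sqrt k$ holds for all ratios $k/T$, and whether it holds with a universal constant.

**Many Products.** With several products and shared resources, the problem is called *blind network revenue management*. Besbes and Zeevi [BZ12] obtain regret $\widetilde O(T^{(n+2)/(n+3)})$ for regular Lipschitz demand. Chen and Shi [CS23] reach the exponent $4/5$ under further smoothness conditions. The best bounds we know are $\widetilde O(n^{3.5}\sqrt T)$ and $\widetilde O(n^{3.25}\sqrt T)$, due to Miao and Wang [MW25, MW24]. These require a Lipschitz Jacobian with singular values bounded below, smooth and strongly concave revenue, and stock proportional to $T$. Such conditions degenerate when a product hardly sells, when demand saturates, or when revenue is flat near the optimum.

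We show that for substitute products none of these conditions is needed.

### 1.1 Model and Results

There are $n$ products and $m$ resources. In period $t\in[T]$ the seller posts $p_t\in[0,1]^n$ and observes a sales vector $y_t\ge0$ with $\|y_t\|_1\le1$ and conditional mean $D(p_t)$. The function $D$ is unknown. Price $1$ withdraws a product, so $D_i(p)=0$ when $p_i=1$. We write $R(p)=p\cdot D(p)$.

A unit of product $i$ uses $A_{ji}$ units of resource $j$, whose initial stock is $B_j$. The nonzero entries of $A$ lie in $[1,a]$. A product must be withdrawn when the stock cannot cover a unit of it. The *supply* and the *supply rate* are
$$k:=\max\{\mathbf 1\cdot x:\ x\ge0,\ Ax\le B,\ \mathbf 1\cdot x\le T\},\qquad s:=k/T .$$

A *lottery* is a distribution over price vectors. It has mean sales $\bar q=\mathbf E[D(p)]$ and mean revenue $\bar z=\mathbf E[R(p)]$. Let $\mathsf{Opt}$ be the supremum of $\bar z$ over lotteries with $TA\bar q\le B$. No policy earns more than $T\cdot\mathsf{Opt}\le k$ in expectation, even if it knows $D$. We define
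$$\text{Regret}:=T\cdot\mathsf{Opt}-\mathbf E\Big[\sum_t p_t\cdot y_t\Big].$$

**Main Result 1 (Informal Corollary 2.5).** *For a single product with a regular value distribution, regret $O(\sqrt k\log k)$ is achievable with a universal constant.*

The exponent is optimal already for $k=T$ [LSTW23, SW23]. For many products we use two assumptions.

**Definition 1.1 (Regularity).** $D$ is *regular* if its range is convex and $r(q):=\max\{p\cdot q: D(p)=q\}$ is concave on it.

This is the concavity condition of [GvR97], without invertibility. We use only the following consequence of it. The slack leaves room for truncating light-tailed values, as in logit models.

> **(R)** For every lottery there is $p^\circ\in[0,1]^n$ with $D(p^\circ)\ge\bar q-\mathbf 1/T$ and $p^\circ\cdot\bar q\ge\bar z-1/T$.

**Definition 1.2 (Substitutes).** The products are *substitutes* if:

- **(S1)** raising $p_j$ does not decrease $D_i$ for $i\ne j$;
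- **(S2)** raising $p_j$ does not increase $\sum_iD_i$;
- **(S3)** raising all prices by the same amount, capped at $1$, does not increase any $D_i$.

Unit-demand buyers satisfy all three conditions, however their values are correlated.

**Main Result 2 (Informal Theorem 3.1).** *For $n$ substitutes with regular $L$-Lipschitz demand, regret $a\cdot\mathrm{poly}(n,\log(LT))\sqrt k$ is achievable in polynomial time.*

The bound does not depend on $m$ or on the smallest stock. Our power of $n$ is $9.5$, which is larger than that of [MW24]. That work also does not assume substitutes, so neither class of demands contains the other. Our last result shows that substitutability cannot be replaced by rational behaviour alone.

**Main Result 3 (Informal Theorem 4.1).** *For $n\ge2$ products that may be complements, regret $\Omega(T^{3/4-1/(4n)})$ is unavoidable, even with unlimited stock and regular Lipschitz demand that maximizes a concave quasi-linear utility.*

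### 1.2 Techniques

**Single Product via Half-Concavity.** Singla and Wang [SW23] show that a regular revenue curve is concave and $1$-Lipschitz in the price up to its peak. They show that this one side suffices for $\widetilde O(\sqrt T)$ regret when there is no stock constraint across rounds. We observe that capping sales at the supply rate preserves the property. We then run their trisection step with time measured in units of stock.

**From One Product to Many.** For $n$ products there is a similar one-sided structure. The well-behaved side of a target sales vector $q$ is the set of prices that *undersell* it. On that side, revenue obeys Jensen's inequality up to a $1$-Lipschitz error (Lemma 3.2). On the other side, prices with almost the same sales may earn far less. We therefore approach each target with descending prices, and abandon it once it is certified to fall short of a given revenue level. These one-sided comparisons drive an ellipsoid method.

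### 1.3 Further Related Work

**Learning to Price.** The regret formulation goes back to [KL03]. For one product, [WDY14] obtains $\widetilde O(\sqrt T)$ regret under Lipschitz and curvature bounds, with stock proportional to $T$. Bandits with knapsacks [BKS18] need no regularity, but pay for a price grid that is exponential in $n$.

**Algorithmic Ingredients.** An outer search over quantities with an inner search over prices appears in [RUW16, CS23, MW25]. Splitting products at a gap in their excess demands, with a sum-of-squares potential, comes from market equilibrium algorithms [DPSV08, DM15, BGH19]. We adapt it to noisy sales and a revenue floor. Sampling poor points only coarsely is from [AFH+13]. Shallow cuts are classical [GLS88], and [LSV18] obtains cuts from finite differences.

**Concentration.** We use one form of the Chernoff bound. Let $Y$ be a sum of adapted $[0,1]$-valued variables whose conditional means add up to $\mu$. For fixed $\theta\in(0,1]$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,
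$$|Y-\mu|\le\theta\mu+\Lambda/\theta. \tag{1}$$

## 2 A Single Product with Regular Distribution

In this section the seller has $k$ units, where $2\le k\le T$, and may decline to make an offer. Values are i.i.d. in $[0,1]$, and $D(p)=\Pr[v\ge p]$. We make no Lipschitz assumption. The revenue per unit of stock is
$$\rho(p):=\min\{p,\ R(p)/s\},\qquad \rho^*:=\max_p\rho(p).$$

### 2.1 Half-Concavity under a Supply Constraint

**Definition 2.1 ([SW23]).** A function on $[0,1]$ is *half-concave* if, for some peak $p^*$, it is non-decreasing, concave and $1$-Lipschitz on $[0,p^*]$, and non-increasing on $[p^*,1]$.

**Theorem 2.2.** *If $R$ is half-concave, there is an algorithm with expected revenue at least $k\rho^*-O(\sqrt k\log k)$.*

**Lemma 2.3 ([SW23]).** *For a regular distribution on $[0,1]$, the function $R$ is half-concave.*

**Lemma 2.4.** *If $R$ is half-concave, then so is $\rho$.*

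*Proof.* Let $p^*$ be the peak of $R$ and let $p_c=\max\{p:D(p)\ge s\}$. Then $\rho(p)=p$ on $[0,p_c]$, and $\rho(p)=R(p)/s<p$ beyond $p_c$.

If $p_c\ge p^*$, then $\rho$ is non-increasing on $(p_c,1]$ and hence at most $p_c$ there. So it is half-concave with peak $p_c$.

If $p_c<p^*$, then on $[0,p^*]$ it is the minimum of two non-decreasing concave functions. Concavity and $0\le\rho(p)\le p$ make it $1$-Lipschitz there. On $[p^*,1]$ it equals $R/s$, which is non-increasing. ∎

**Corollary 2.5.** *For every regular distribution, regret $O(\sqrt k\log k)$ is achievable.*

*Proof.* Take a lottery with $\bar q\le s$ and let $p=\max\{p':D(p')\ge\bar q\}$. Concavity in quantile space gives $\bar z\le p\bar q\le s\rho(p)$. Thus $T\cdot\mathsf{Opt}\le k\rho^*$, and we apply Lemma 2.3 and Theorem 2.2. ∎

### 2.2 $\widetilde O(\sqrt k)$ Regret: Proof of Theorem 2.2

Let $\Lambda=2\ln(2k)$. A *batch* of $M\ge\Lambda$ units at price $p$ offers those units to the next $\lfloor M/s\rfloor$ buyers and discards any that remain. Batches with at most $k$ units in total need at most $T$ buyers. The *loss* of a batch is $M\rho^*$ minus its revenue.

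The revenue is $p\min\{Y,M\}$, where $Y$ is binomial with mean $\mu$ within $1$ of $MD(p)/s$. Inequality (1) implies $|\min\{Y,M\}-\min\{\mu,M\}|\le\theta M+\Lambda/\theta$. Taking $\theta=\sqrt{\Lambda/M}$ gives
$$|\text{revenue}-M\rho(p)|\le3\sqrt{\Lambda M}. \tag{2}$$
This holds for all batches with probability at least $1-1/k$. We assume it from now on, at a cost of $1$ in expected revenue.

**Lemma 2.6.** *Suppose we know $U$ and $\Delta\in[k^{-1/2},1]$ such that $f^*:=U-\rho^*\in[\Delta,2\Delta]$. Using $O(\Lambda^2/\Delta^2)$ units and loss $O(\Lambda^2/\Delta)$, we can find $\hat f$ with $|\hat f-f^*|\le f^*/8$ and a price $\hat p$ with $\rho(\hat p)\ge\rho^*-\Delta$.*

*Proof of Theorem 2.2.* Let $\epsilon=C\Lambda/\sqrt k$ for a large constant $C$. If $\epsilon>1$, the claim is trivial. Otherwise start with $U=2$ and $\Delta=1$. While $\Delta\ge\epsilon$, apply Lemma 2.6 and update
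$$U\gets U-\hat f+\tfrac34\Delta,\qquad\Delta\gets\Delta/2. \tag{3}$$
Since $|\hat f-f^*|\le\Delta/4$, this preserves the hypothesis of the lemma.

These phases use $O(\Lambda^2/\epsilon^2)\le k/2$ units. Sell all other units in one batch at the last $\hat p$. The total loss is $O(\Lambda^2/\epsilon+k\epsilon+\sqrt{\Lambda k})=O(\sqrt k\log k)$. ∎

### 2.3 Main Sub-Routine: Proof of Lemma 2.6

Let $f=U-\rho$, which takes values in $[\Delta,3]$.

**Step 1: Evaluating $f(p)$ to relative accuracy.** For $\Gamma=4,2,1,\dots$, run a batch of $\lceil9\Lambda(400/\Gamma)^2\rceil$ units. By (2), this gives an estimate $\hat f(p)$ with error at most $\Gamma/400$. Stop when $\hat f(p)\ge\Gamma/4$.

If we continue, then $f(p)\le\Gamma/2$. So $\Delta\le f(p)\le\Gamma$ in every batch. When we stop, $|\hat f(p)-f(p)|\le f(p)/99$. Each batch has loss $O(\Lambda/\Gamma)$. An evaluation therefore uses $O(\Lambda/\Delta^2)$ units and has loss $O(\Lambda/\Delta)$.

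**Step 2: Trisection.** Start with $[\ell,r]=[0,1]$. While $r-\ell>\Delta/20$, evaluate the trisection points $u<v$. If $\hat f(u)>1.03\hat f(v)$, set $\ell\gets u$. Otherwise set $r\gets v$. Finally evaluate $\ell$, and return the smallest estimate seen together with its price. This takes $O(\Lambda)$ evaluations.

Let $p^*$ be the peak of $\rho$. In the first branch $f(u)>f(v)$, so $p^*$ is not discarded. In the second branch $f(u)\le1.052f(v)$. If this branch discards $p^*$, then $0<p^*-v\le v-u$, and half-concavity gives
$$f(v)-f^*\le f(u)-f(v)\le0.052f(v).$$
If $p^*$ is never discarded, the final $\ell$ has $f(\ell)\le f^*+\Delta/20$.

In either case some evaluated price has $f\le1.06f^*$. Both conclusions follow from the relative accuracy $1/99$. ∎

## 3 $n$ Products with Regular Demand

Assume $\|D(p)-D(p')\|_1\le L\|p-p'\|_\infty$ for a known $L\ge1$. In this section $\widetilde O$ hides only absolute constants and fixed powers of $\log(nLT)$.

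**Theorem 3.1.** *If $D$ satisfies (R) and (S1)–(S3), there is a polynomial-time algorithm with regret $\widetilde O(a\,n^{9.5}\sqrt k)$.*

### 3.1 Proof Overview

We keep the phases of Section 2 and replace its two steps. The function $\rho$ becomes a concave Lipschitz function $F$ on $\mathbb R^n$, obtained by viewing the attainable (sales, revenue) pairs from their well-behaved side. Step 1 compares $F(x)$ with a given level by lowering prices. Step 2 maximizes $F$ using these comparisons.

We first analyze the algorithm as if stock never ran out, and then show that it does not. We assume $k\ge Cn^{19}\log^6(nT)$ for a large constant $C$. Otherwise the trivial regret bound $k$ suffices.

### 3.2 Notation and One-Sided Concavity for $n$ Products

Write $D_S=\sum_{i\in S}D_i$, and similarly for vectors. Let $|\cdot|$ be the Euclidean norm. For a reserve $X$ to be chosen later, define:

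- the feasible targets
$$\mathcal P:=\{q\ge0:\ \mathbf 1\cdot q\le s,\ \ T(Aq)_j\le(B_j-anX)^+\text{ for all }j\};$$
- the set $K$ of pairs $(q,z)\in\mathbb R^n\times\mathbb R$ such that $q^+\in\mathcal P$ and some lottery has
$$q\le\bar q\quad\text{and}\quad z\le\bar z-\mathbf 1\cdot(\bar q-q);$$
- the function $F(x):=\sup\{z:(x+\frac z{2n}\mathbf 1,\ z)\in K\}$, and its supremum $F^*$.

Since $\bar q\ge0$,
$$(q,z)\in K\iff\big(q^+,\ z+\mathbf 1\cdot(q^+-q)\big)\in K. \tag{4}$$
Since $\bar z\le\mathbf 1\cdot\bar q$, every $(q,z)\in K$ has $z\le\mathbf 1\cdot q\le s$.

We say that $p$ *undersells* $q$ if $D_i(p)<q_i-1/T$ for every $i$ with $p_i<1$.

**Lemma 3.2 (One-sided concavity for $n$ products).**

1. *$K$ is convex.*
2. *If $(q,z)\in K$, $u\ge0$ and $z'\le z-\mathbf 1\cdot u$, then $(q-u,z')\in K$.*
3. *If $(q,z)\in K$ and $p$ undersells $q$, then every $p_i$ is positive and $p\cdot q\ge z-1/T$. In particular, $R(p)\ge z-\|q-D(p)\|_1-1/T$.*

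*Proof.* Parts 1 and 2 hold because lotteries can be mixed, and $\mathcal P$ is convex and downward closed in $\mathbb R^n_+$.

For part 3, take a lottery witnessing $(q,z)\in K$, and take $p^\circ$ from (R). Let $S=\{i:p_i<1,\ p_i\le p_i^\circ\}$. Going from $p$ to $p^\circ$ weakly lowers the prices outside $S$ and weakly raises those in $S$. The first change does not increase $D_S$, by (S1). The second does not increase total demand or decrease demand outside $S$, so it does not increase $D_S$ either. Hence
$$D_S(p)\ge D_S(p^\circ)\ge q_S-|S|/T .$$
Since $p$ undersells $q$, the set $S$ is empty. So each $i$ has $p_i=1$ or $p_i>p_i^\circ$. All prices are therefore positive, and
$$p\cdot q\ \ge\ p^\circ\cdot\bar q-\mathbf 1\cdot(\bar q-q)\ \ge\ z-1/T.\qquad∎$$

**Claim 3.3.** *$F$ is concave, and $|F(x)-F(x')|\le2n\|x-x'\|_\infty$. It has a maximizer $x^*$ with $|x^*|\le2s$. Moreover, $0\le F^*\le s$ and $TF^*\ge T\cdot\mathsf{Opt}-an^2X$.*

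*Proof.* Concavity follows from convexity of $K$. Suppose $(x+\frac z{2n}\mathbf 1,z)\in K$, and put $t=2n\|x-x'\|_\infty$. The vector $u=x-x'+\frac t{2n}\mathbf 1$ is nonnegative, and $\mathbf 1\cdot u\le t$. Lemma 3.2(2) gives $F(x')\ge z-t$, which proves the Lipschitz bound.

Since $(0,0)\in K$, we have $F^*\in[0,s]$. By (4), $F^*$ is approached by pairs with $q\in\mathcal P$ and $z\in[0,s]$. These correspond to points with $|x|\le2s$, so a maximizer exists in that ball.

Finally, take a lottery with $TA\bar q\le B$, and let $q=(\bar q-\frac{anX}T\mathbf 1)^+$. For each $j$, either $(Aq)_j=0$, or some product using $j$ was reduced by the full amount and $T(Aq)_j\le B_j-anX$. Also $\mathbf 1\cdot\bar q\le s$ by the definition of $k$. Thus $q\in\mathcal P$ and $(q,\bar z-an^2X/T)\in K$. ∎

### 3.3 $\widetilde O(\mathrm{poly}(n)\sqrt k)$ Algorithm: Proof of Theorem 3.1

Each period will have a target $q_t\in\mathcal P$. For a set of periods, define
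$$\textit{drift}=\sum_t\|D(p_t)-q_t\|_1,\qquad\textit{loss}=\sum_t(F^*-R(p_t))^+ .$$

The algorithm consists of *holds*. Each hold repeats one price vector and counts the sales of at most $n$ sets of products, fixed when the hold begins. Let $\Lambda=\ln(4nT^3)$. The *good event* is that (1) holds for:

- each of these counts at each time, with the value of $\theta$ given in Section 3.4;
- the total sales of each product, with $\theta=1/\sqrt k$.

It has probability at least $1-1/T$. The next two lemmas hold on this event, for any $X$. If their resource bounds are ever exceeded, or a step is undefined, the seller withdraws all products.

**Lemma 3.4 (Step 1).** *For $\eta\ge16n/T$, there is a procedure $\mathsf{Compare}(x,z,\eta)$ that takes $\widetilde O(n^7s/\eta^2)$ periods, has drift $\widetilde O(n^7s/\eta)$, and returns one of:*

- *No, in which case $F(x)\le z+\eta$;*
- *Yes and a price vector $p$, in which case $F(x)\ge z-\eta$, $D(p)\in\mathcal P$ and $R(p)\ge z-\eta$.*

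*Each of its periods has $p_t\cdot q_t\ge z$, and products with target $0$ stay withdrawn.*

**Lemma 3.5 (Step 2).** *Let $\epsilon=n^{9.5}s/\sqrt k$. Suppose we know $U$ and $\Delta\in[\epsilon,s]$ such that $f^*:=U-F^*\in[\Delta,2\Delta]$. Using only calls to $\mathsf{Compare}$, with loss $\widetilde O(n^{19}s/\Delta)$ and drift $\widetilde O(n^{16}s/\Delta)$, we can find $\hat f$ with $|\hat f-f^*|\le f^*/8$ and $\hat x$ with $F(\hat x)>U-3\Delta$.*

*Proof of Theorem 3.1.* Start with $U=2s$ and $\Delta=s$. While $\Delta\ge\epsilon$, apply Lemma 3.5 and update by (3).

Let $U,\Delta,\hat x$ be the values in the last phase, and call $\mathsf{Compare}(\hat x,U-4\Delta,\Delta)$. It cannot return No. So it returns $p$ with $R(p)\ge U-5\Delta\ge F^*-8\epsilon$. Post $p$ in all remaining periods, with target $D(p)$. If the horizon ends earlier, the bounds below still hold.

*Revenue.* The total loss is $\widetilde O(n^{19}s/\epsilon)+8T\epsilon=\widetilde O(n^{9.5}\sqrt k)$.

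*Stock.* The total drift is at most a known number $W=\widetilde O(n^{6.5}\sqrt k)$ that does not depend on $X$. Since $\sum_tD_i(p_t)\le\sum_tq_{t,i}+W\le k+W$, inequality (1) bounds the sales of product $i$ by
$$\sum_tq_{t,i}+2W+(1+\Lambda)\sqrt k .$$
Set $X=2W+(1+\Lambda)\sqrt k+1$. If $B_j<anX$, every product using $j$ has target $0$ and is never offered. Otherwise the total use of $j$ is at most $B_j-anX+an(X-1)\le B_j-a$. So on the good event every offered product is in stock.

The bad event costs at most $k/T\le1$. By Claim 3.3, the regret is at most $an^2X+\widetilde O(n^{9.5}\sqrt k)+1$. All steps below take polynomial time. ∎

### 3.4 Step 1: Descending Prices to Prove Lemma 3.4

Put
$$\tilde q=x+\tfrac z{2n}\mathbf 1,\qquad q=\tilde q^{\,+},\qquad z_0=z+\mathbf 1\cdot(q-\tilde q),\qquad\delta=\tfrac\eta{2n}.$$
The target is $q$ throughout. The *deficit* at the current price vector $p$ is $e=q-D(p)$.

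> **Algorithm $\mathsf{Compare}$.** If $q\notin\mathcal P$ or $\mathbf 1\cdot q<z_0$, return No. Otherwise set $p=\mathbf 1$.
>
> For $h=s,s/2,s/4,\dots$ while $h>\delta/2$, let $g=\frac h{32n}$ and $N=\lceil1600s\Lambda/g^2\rceil$, and repeat:
>
> 1. Hold $p$ for $N$ periods to get empirical deficits $\hat e$. If $\max_i\hat e_i\le h-g$, go to the next $h$.
> 2. Choose an interval $(\beta,\beta+16g)\subseteq(h/4,3h/4)$ containing no $\hat e_i$. Let $S=\{i:\hat e_i\ge\beta+16g\}$.
> 3. Hold $p$ for $N$ periods. Let $c$ be the average sales in $S$.
> 4. Let $d_{\max}=\min\{\min_{i\in S}p_i,\ (p\cdot q-z_0)/q_S\}$, and probe $d_{\max}$. If it is *low*, return No. If it is *high*, bisect $[0,d_{\max}]$ until a probe is *accepted*.
> 5. Set $p\gets p-d\,\mathbf 1_S$ for the accepted $d$.
>
> After the last $h$, return Yes and $p$.
>
> **Probing $d$.** Hold $p-d\,\mathbf 1_S$ for up to $N$ periods. Let $Z(t)$ be the sales in $S$ during the first $t$ periods, minus $tc$. Stop with *high* as soon as $Z(t)>5gN$. Otherwise the probe is *low* if $Z(N)<3gN$, and *accepted* if not.

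We maintain the invariant
$$p\cdot q\ge z_0,\qquad0\le e_i\le2h,\qquad e_i\ge h/4\ \text{ whenever }p_i<1. \tag{5}$$
It holds initially, because $e=q$. The choice of $d_{\max}$ ensures that every probed vector $p'$ also has $p'\cdot q\ge z_0\ge z$.

**Effect of a price cut.** Let $p'=p-d\,\mathbf 1_S$ and $\varphi(d)=D_S(p')-D_S(p)$. The vector $\min\{p'+d\mathbf 1,\mathbf 1\}$ is at least $p$ and equals $p$ on $S$. So (S3) and (S1) give $D_i(p')\ge D_i(p)$ for each $i\in S$. By (S1) and (S2), demands outside $S$ weakly fall, by at most $\varphi(d)$ in total.

**Accuracy of the probes.** Apply (1) with $\theta=g/(40s)$. If a counted set has demand at most $s+\varphi$, its count after $t\le N$ periods is within $gN/20+t\varphi/100$ of its mean. By (5), $D(p)\le q$. Hence $\hat e_i$ and $c$ have error at most $g/20$, and
$$|Z(t)-t\varphi(d)|\le gN/10+t\varphi(d)/100 .$$
It follows that:

- a low probe has $\varphi<3.5g$;
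- a high probe has $\varphi>4.5g$;
- an accepted probe has $\varphi\in[2g,6g]$.

The bisection keeps endpoints whose values of $\varphi$ differ by more than $g$. Their distance exceeds $g/L$, so it ends after $O(\log(L/g))$ probes. A probe lasting $t$ periods has $Z(t-1)\le5gN$, and therefore
$$t\varphi(d)\le6gN+1\le7gN. \tag{6}$$

**The invariant.** In line 2 some $\hat e_i$ exceeds $3h/4$. So one of the $n$ equal parts of $(h/4,3h/4)$ is free, and $S$ is nonempty. We have $e_i\ge\beta+15g$ on $S$ and $e_j\le\beta+g$ outside $S$. In particular, $S$ contains no product with target $0$.

After a cut with $\varphi\le6g$, deficits in $S$ fall but stay above $h/4$. The others rise but stay below $h$. Thus (5) is preserved. When a scale ends, $e\le h\mathbf 1$, so (5) holds for the next scale.

**Length and drift.** An accepted cut changes $\sum_ie_i^2$ by at most
$$\big(-2(\beta+15g)\varphi+\varphi^2\big)+\big(2(\beta+g)\varphi+\varphi^2\big)=-28g\varphi+2\varphi^2\le-32g^2 .$$
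A scale starts with $\sum_ie_i^2\le4nh^2=4096n^3g^2$. So it has at most $128n^3$ cuts and $\widetilde O(n^3)$ holds.

Each hold lasts at most $N=\widetilde O(n^2s/h^2)$ periods. By (5) and (6), its drift is at most $2nhN+14gN=\widetilde O(n^3s/h)$. Summing over $h>\delta/2$ gives $\widetilde O(n^5s/\delta^2)$ periods and drift $\widetilde O(n^6s/\delta)$. These are the claimed bounds.

**Correctness of No.** Suppose $F(x)>z+2/T$. Then $(\tilde q+\frac t{2n}\mathbf 1,z+t)\in K$ for some $t>2/T$. Lemma 3.2(2) and (4) give $(q,z_0+t/2)\in K$. So the initial check does not return No.

If the probe at $d_{\max}$ is low, the probed vector $p'$ satisfies (5). Since $h/4>\delta/8\ge1/T$, it undersells $q$. By Lemma 3.2(3), all its prices are positive and $p'\cdot q>z_0$. This contradicts the definition of $d_{\max}$. Hence No implies $F(x)\le z+2/T\le z+\eta$.

**Correctness of Yes.** At the end, $0\le e\le\delta\mathbf 1$. So $D(p)\in\mathcal P$ and $R(p)\ge z_0-\mathbf 1\cdot e\ge z-\eta$. Also $\tilde q-\delta\mathbf 1\le D(p)$, and
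$$R(p)-\mathbf 1\cdot\big(D(p)-\tilde q+\delta\mathbf 1\big)\ \ge\ z-n\delta\ \ge\ z-\eta .$$
Thus $(\tilde q-\delta\mathbf 1,z-\eta)\in K$, which means $F(x)\ge z-\eta$. ∎

### 3.5 Step 2: Cuts from Relative Estimates to Prove Lemma 3.5

The function $f=U-F$ is convex and at least $\Delta$. Let $\mathcal Z$ be the ball of radius $\Delta/(40n)$ around $x^*$. By Claim 3.3, $f\le1.05f^*$ on $\mathcal Z$. We maintain an ellipsoid, starting from the ball of radius $3s$ around $0$, which contains $\mathcal Z$.

**Shallow cuts.** Use coordinates in which the current ellipsoid is the unit ball. If $|u|\le1$ and $u_1\le\frac1{4n}$, then $|u|^2+\frac1n(u_1+1)(u_1-\frac1{4n})\le1$. Completing the square gives
$$\big(1+\tfrac1n\big)(u_1+\kappa)^2+\sum_{i>1}u_i^2\le1+\tfrac1{2n^2},\qquad\kappa=\frac{1-1/(4n)}{2(n+1)} .$$
A cut in any direction replaces the ellipsoid by the corresponding rotation of this one. The volume is multiplied by at most $e^{-1/(11n)}$, and the longest axis by at most $e^{1/(4n^2)}$.

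We run at most $J=\lceil11n^2\ln(120ns/\Delta)\rceil+1$ iterations. After $J$ cuts the volume is less than that of $\mathcal Z$. All the ellipsoids lie within distance $3s(J+1)e^{J/(4n^2)}$ of the origin. Since $s/\Delta\le\sqrt T$, there is a known $G\ge1$ of order $\log(nT)$ such that
$$\ln\Delta\le\ln f\le\ln\Delta+G$$
on all of them. Set
$$\lambda=16n^2G,\qquad\tau=\frac1{600\sqrt n\,G\lambda},\qquad\alpha=\lambda\tau^2=\Theta\big((nG)^{-3}\big).$$

**Evaluating $\ln f$.** For $\Gamma\ge\Delta$, the call $\mathsf{Compare}(x,U-\Gamma,\alpha\Gamma/4)$ certifies either $f(x)\le(1+\alpha/4)\Gamma$ or $f(x)\ge(1-\alpha/4)\Gamma$. Our lower bound on $k$ ensures $\alpha\Gamma/4\ge16n/T$. Bisection on $\ln\Gamma$ therefore estimates $\ln f(x)$ within $\alpha$ in $\widetilde O(1)$ calls.

In such a call $p_t\cdot q_t\ge U-\Gamma\ge F^*-\Gamma$. Its loss is thus at most $\Gamma$ times its length, plus its drift. By Lemma 3.4, one evaluation has loss $\widetilde O(n^{13}s/\Delta)$ and drift $\widetilde O(n^{10}s/\Delta)$, however poor the point $x$ is.

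**Finding a cut.** In the current coordinates, let $\Psi(u)=\ln f(u)-\lambda|u|^2$. Start at $u=0$. Move to a neighbour $u\pm\tau\mathbf 1_{\{i\}}$ whenever its estimated $\Psi$ is larger by more than $3\alpha$.

Each move increases the true $\Psi$ by more than $\alpha$. So there are at most $G/\alpha$ moves. Throughout, $\lambda|u|^2\le G$, which gives $|u|\le\frac1{4n}$. In particular, all evaluated points lie in the unit ball.

**Claim 3.6.** *Let $u$ be the terminal point. Every $u'$ in the unit ball with $f(u')<0.95f(u)$ satisfies $u\cdot(u'-u)<0$.*

*Proof.* No neighbour has $\Psi$ larger than $\Psi(u)+5\alpha$. Let $f(u)v$ be a subgradient of $f$ at $u$. For each $i$ and each sign,
$$1\pm\tau v_i\ \le\ \frac{f(u\pm\tau\mathbf 1_{\{i\}})}{f(u)}\ \le\ e^{\omega},\qquad\omega:=\pm2\lambda\tau u_i+6\alpha .$$
Here $|\omega|\le1$ and $\omega^2\le8\alpha\lambda u_i^2+72\alpha^2\le(8G+1)\alpha$. Using $e^\omega\le1+\omega+\omega^2$, we get $|v_i-2\lambda u_i|\le15G\lambda\tau$. So $|v-2\lambda u|\le1/40$. Since $|u'-u|\le2$,
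$$f(u')/f(u)\ \ge\ 1+v\cdot(u'-u)\ \ge\ 0.95+2\lambda\,u\cdot(u'-u).\qquad∎$$

*Proof of Lemma 3.5.* In each iteration, find the terminal point $u$. If $u=0$, stop. Otherwise make a shallow cut in direction $u/|u|$.

Suppose every terminal point had $f(u)>1.11f^*$. Then $f<0.95f(u)$ on $\mathcal Z$. By induction and Claim 3.6, we never have $u=0$, and every $u'\in\mathcal Z$ satisfies $u'\cdot u/|u|<|u|\le\frac1{4n}$. So $\mathcal Z$ survives all $J$ cuts, contradicting the volume bound.

Let $\hat x$ be the terminal point with the smallest estimate of $f$, and let $\hat f$ be that estimate. Then $e^{-\alpha}f^*\le\hat f\le1.11e^\alpha f^*$, so $|\hat f-f^*|\le f^*/8$. Also $f(\hat x)\le e^\alpha\hat f<3\Delta$.

There are $O(JnG/\alpha)=\widetilde O(n^6)$ evaluations, which gives the stated loss and drift. ∎

## 4 Regret Lower Bound for Complements

**Theorem 4.1.** *Fix $n\ge2$ and let stock be unlimited. For every algorithm and every large $T$, there is a regular $O(1)$-Lipschitz demand on which the regret is $\Omega(T^{3/4-1/(4n)})$. This demand maximizes a concave valuation minus the payment. Constants depend only on $n$.*

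In the construction, products are bought in almost equal amounts. Relative prices barely affect sales, but earning the last $\epsilon$ of revenue requires placing them in a hidden window.

*Proof.* For small $\epsilon$, let $w=\epsilon^{2/(n+1)}$ and $\mu=\epsilon^2/w$, so that $\mu\ll\epsilon\ll w$. Write
$$q=\tfrac yn\mathbf 1+x,\qquad np=\pi\mathbf 1+\xi,\qquad x,\xi\perp\mathbf 1 .$$
Then $np\cdot q=\pi y+\xi\cdot x$. Let $Q=\{q:0\le y\le\frac12,\ |x|\le\mu y\}$. For $b\perp\mathbf 1$ with $|b|\le0.1$, define
$$r_b(q)=\min\Big\{0.4y,\ \ 0.2y+0.05+b\cdot x,\ \ 0.15+b\cdot x-\tfrac\epsilon\mu|x|\Big\}-\frac{y^2+|x|^2}{10},$$
$$V_b(q)=\int_0^1r_b(tq)\,\frac{dt}t,\qquad D^b(p)=\arg\max_{q\in Q}\ \big(V_b(q)-np\cdot q\big).$$
In each period, one unit of product $i$ is sold with probability $D^b_i(p)$, and otherwise nothing is sold.

The function $V_b$ is strongly concave, so $D^b$ is $O(1)$-Lipschitz. If some $p_i=1$, then $np\cdot q\ge(1-n\mu)y$ on $Q$, while $V_b(q)\le0.4y$. So $D^b(p)=0$.

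**Supergradients.** On $Q$, the first term of the minimum is active up to $y=\frac14\pm O(\mu)$. The second is active after that. The third can be active only when $y\ge\frac12-3\epsilon$.

A supergradient of $V_b$ at $q$ is an average of supergradients of $r_b$ along the segment $[0,q]$. The term $\frac\epsilon\mu|x|$ contributes $O(\epsilon\cdot\epsilon/\mu)=O(w)$ to this average. Hence the $x$-component has norm at most $0.1+O(w)$, and
$$\text{it equals }b/2+O(w)\text{ when }y\ge\tfrac12-3\epsilon. \tag{7}$$

**Regularity.** The derivative of $t\mapsto V_b(tq)$ at $t=1$ is $r_b(q)$. So $D^b(p)=q$ implies
$$np\cdot q\le r_b(q),\quad\text{with equality if }y<\tfrac12. \tag{8}$$
Conversely, let $q\in Q\setminus\{0\}$, and let $np$ be a supergradient of $V_b$ at $q$. Then $D^b(p)=q$ and $np\cdot q=r_b(q)$. Here $|\xi|\le0.11$ and $\pi=r_b(q)/y+O(\mu)\in[0.23,0.41]$, so $p\in[0,1]^n$. Thus $D^b$ has range $Q$, and its revenue function is the concave function $r_b/n$.

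**Prices outside a window lose revenue.** Let $W_b=\{p:|\xi-b/2|\le Cw\}$ for a large constant $C$. By (7) and optimality in $x$,
$$p\notin W_b\ \Longrightarrow\ D^b(p)\text{ has }y<\tfrac12-3\epsilon\ \text{ or }\ |x|=\mu y. \tag{9}$$
The point $y=\frac12$, $x=0$ has $r_b=\frac18$. With $d=\frac12-y$, the second and third terms of the minimum give
$$r_b\le\tfrac18-\tfrac d{10}+O(\mu),\qquad r_b\le\tfrac18+\tfrac d{10}-\tfrac\epsilon\mu|x|+O(\mu).$$
Use the first bound if $d>3\epsilon$, and the average of the two otherwise. By (8) and (9), every $p\notin W_b$ has regret at least $\epsilon/(10n)$.

**The window is hard to find.** We construct a reference demand $D^{\rm ref}$, independent of $b$. On $Q\cap\{y<0.24\}$ all the functions $V_b$ agree. So if some $D^b(p)$ has $y<\frac15$, then all $D^b(p)$ coincide, and we let $D^{\rm ref}(p)$ be their common value.

Otherwise all of them have $y\ge\frac15$. Define
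$$H(y)=\min\{0.4,\ \ 0.2+0.05/y,\ \ 0.15/y-\epsilon\}-y/10,$$
which decreases with slope at most $-\frac1{10}$. Let $y_0\in[\frac15,\frac12]$ minimize $|H(y_0)-\pi|$, and put $D^{\rm ref}(p)=\frac{y_0}n\mathbf 1$.

At $q=D^b(p)$ we have $r_b(q)/y=H(y)+O(\epsilon)$. By (9), the error is only $O(\mu)$ when $p\notin W_b$. Since $\xi\cdot x=O(\mu)$, condition (8) gives the same two bounds on $|y-y_0|$. All $n+1$ outcomes have probability $\Omega(1)$. So the one-period KL divergence from the reference to instance $b$ is
$$O\big(\mu^2+\epsilon^2\cdot\mathbf 1[p\in W_b]\big).$$

There are $\Omega(w^{-(n-1)})$ choices of $b$ with disjoint windows. Under the reference, one of these windows is played $O(Tw^{n-1})$ times in expectation. For this $b$, the divergence between the two laws of the history is
$$O(T\mu^2+T\epsilon^2w^{n-1})=O(T\mu^2).$$
Choose $\epsilon$ so that $\mu=c/\sqrt T$ for a small constant $c$. By Pinsker's inequality, the two laws are within total variation $\frac14$. So under $D^b$ the algorithm plays outside $W_b$ at least $T/2$ times in expectation. Its regret is $\Omega(T\epsilon)=\Omega(T^{1-(n+1)/(4n)})$. ∎
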